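# Approximating Fisher Eigenspaces by Simple ReLU Networks: Width and the Tensor Nuclear Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

The width that a bias-free two-layer ReLU network needs to approximate the eigenfunctions of its Fisher information is studied. For random hidden weights, the leading eigenvectors are known to yield low-order spherical harmonics as the width $m$ grows. We determine how much faster these functions can be approximated when all weights are free. For every function in the eigenspaces of bounded order, and for widths up to exponential in the dimension, the best error is characterized by a tensor nuclear norm divided by $\sqrt m$, up to powers of $\log m$. Both logarithmic exponents are optimal, and no bound or separation is imposed on the weights. In particular, approximating $x_1x_2/\|x\|$ to relative error $\varepsilon$ in high dimension takes $\Theta(\varepsilon^{-2}\log(1/\varepsilon))$ units. If one hidden layer must serve the whole third eigenspace and $d^2\ll m\ll d^3$, the squared error of the known eigenvectors can be reduced to $(\pi-3)/2\pi\approx2.3\%$ of its value, and no further.

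## 1 Introduction

We consider networks
$$
f_v(x)=\sum_{i=1}^m v_i\,\sigma(w_i^\top x),\qquad \sigma(t)=\max\{t,0\},
$$
with input $x\sim N(0,I_d)$ and hidden weight matrix $W=(w_1,\dots,w_m)$. For regression with standard Gaussian noise, the Fisher metric is given by $\|f\|^2=\mathbb E f(x)^2$. Let $\mathcal N_m$ be the set of all such networks, with arbitrary real weights, and put
$$
E_m(F)=\inf_{f\in\mathcal N_m}\|F-f\| .
$$

For Gaussian $W$, Takeishi, Iida and Takeuchi [2] found three clusters of eigenvalues that carry 97.7% of the trace of the Fisher information of $v$. Ho, Takeishi and Takeuchi [1] showed that the corresponding networks converge, as $m\to\infty$, to
$$
F_0\propto\|x\|,\qquad F_l\propto x_l,\qquad F_{\alpha\beta}\propto x_\alpha x_\beta/\|x\|,
$$
and to diagonal analogues $F_\gamma$ of $F_{\alpha\beta}$. See also [3]. These functions span the spaces $\mathcal H_0,\mathcal H_1,\mathcal H_2$, where $\mathcal H_k$ consists of the functions $\|x\|\psi(x/\|x\|)$ with $\psi$ a spherical harmonic of order $k$. The remaining eigenspaces are $\mathcal H_4,\mathcal H_6,\dots$.

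The proofs in [1] rest on the law of large numbers, and the resulting networks need about $\pi d^2/\varepsilon^2$ units to approximate $F_{\alpha\beta}$ to relative error $\varepsilon$. We ask how far any choice of weights can improve on this.

Fix $\ell\ge1$ and let $\mathcal V_\ell=\mathcal H_0\oplus\mathcal H_2\oplus\dots\oplus\mathcal H_{2\ell}$. Linear functions are left out because two units represent them exactly. Each $F\in\mathcal V_\ell$ corresponds to a symmetric tensor of order $2\ell$, whose nuclear norm we denote by $\|F\|_*$. Put
$$
K(F,t)=\min_{G\in\mathcal V_\ell}\bigl(\|F-G\|+t\|G\|_*\bigr).
$$
Our main result is that, for **every** $F\in\mathcal V_\ell$ and $2\le m\le e^{cd}$,
$$
c\,K\!\left(F,\frac{(\log m)^{-3/4}}{\sqrt m}\right)\le E_m(F)\le C\,K\!\left(F,\frac{(\log m)^{2\ell-3/2}}{\sqrt m}\right),\tag{1}
$$
where $c,C>0$ depend only on $\ell$. Each side is attained, up to constants, by some target.

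For a typical element of $\mathcal H_{2\ell}$, (1) gives the width $d^{2\ell-1}/\varepsilon^2$ up to logarithms. For each single $F_{\alpha\beta}$ or $F_\gamma$, we obtain the exact order $\varepsilon^{-2}\log(1/\varepsilon)$. For a hidden layer shared by all of them, as in [1], we obtain the exact leading constant.

The main difficulty is the lower bound, since nearly parallel units with large weights of opposite signs can cancel. We handle such cancellation through an estimation problem: a unit is observed in Gaussian noise and identified among the $m$ candidates. The precision this requires depends on $\log m$ and not on $d$.

Upper bounds of order $m^{-1/2}$ go back to Maurey [4] and Barron [5], and Bach [6] developed them for ReLU networks using spherical harmonics. For random hidden weights, the approximation of harmonics is analyzed precisely in [7, 8]. For free weights, [9] treats quadratic targets with a quadratic activation.

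Earlier lower bounds are of several kinds. Those of [10] concern the worst function in a class, in fixed dimension. The saturation and inverse theorems of [11, 12] assume quasi-uniform hidden weights, again in fixed dimension. Unrestricted weights are covered by parameter counting [13] and by depth separation arguments [14, 15], but these do not give the dependence on $\varepsilon$ for a given low-order target.

The closest tool is Vybíral's variant of the Schur product theorem [16, 17], which yields lower bounds for quadrature with signed weights [18]. It appears below as Lemma 2.1. Applied directly to a matrix flattening of the target, it gives at most $d^\ell/\varepsilon^2$ units. To our knowledge, no lower bound of the form (1), with the nuclear norm of the tensor itself, was known.

## 2 Preliminaries

### 2.1 Notations

Let $S$ be the unit sphere of $\mathbb R^d$, $d>2$, and let $\omega$ be its uniform probability measure. We write $t_n$ for one coordinate of a uniform unit vector in $\mathbb R^n$. It satisfies $\mathbb Ee^{ut_n}\le e^{u^2/2n}$ and $\mathbb P(|t_n|>s)\le2e^{-ns^2/2}$.

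For a symmetric tensor $A$ of order $2\ell$, write $A(w)=\langle A,w^{\otimes2\ell}\rangle$. We call $A$ *harmonic* if this polynomial is harmonic. Besides the Frobenius norm $\|A\|_F$, we use the mutually dual norms [19]
$$
\|A\|_\infty=\max_{w\in S}|A(w)|,\qquad
\|A\|_*=\min\Bigl\{\sum_i|u_i|:A=\sum_iu_i\theta_i^{\otimes2\ell},\ \theta_i\in S\Bigr\}.
$$
By polarization, the first and second derivatives of $A(w)$ have norm at most $C\|A\|_\infty$ on the unit ball.

Constants $c,C>0$ depend only on $\ell$ and may change between occurrences. The symbol $\asymp$ means equality up to such constants. A hypothesis $2\le m\le e^{cd}$ with small $c$ forces $d$ to be large in terms of $\ell$.

### 2.2 Fisher Metric and Moment Tensors

For a finite signed measure $\mu$ on $S$, define
$$
g_\mu(x)=\frac12\int|w^\top x|\,d\mu(w),\qquad T_j(\mu)=\int w^{\otimes2j}\,d\mu(w).
$$
By homogeneity, we may assume that a network has $w_i\in S$. It is then the orthogonal sum of a linear function and $g_\mu$, where $\mu=\sum_iv_i\delta_{w_i}$. The power series of the arc-cosine kernel [20, 2] gives
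$$
4\pi\|g_\mu\|^2=\sum_{j\ge0}a_j\|T_j(\mu)\|_F^2,\qquad
a_j=\frac{2\binom{2j}{j}}{4^j(2j-1)^2}\asymp(j+1)^{-5/2}.\tag{2}
$$
Here $a_0=2$, $a_1=1$, and $\kappa:=\sum_{j\ge2}a_j=\pi-3$.

The width enters through the following inequality, which underlies [16, 17].

**Lemma 2.1.** *Let $\phi_1,\dots,\phi_m$ and $\psi_1,\dots,\psi_m$ be vectors in two Hilbert spaces, and let $Q$ be an operator from the second space to the first. Then*
$$
\Bigl|\sum_i\langle\phi_i,Q\psi_i\rangle\Bigr|\le\sqrt m\,\|Q\|\,\Bigl\|\sum_i\phi_i\otimes\psi_i\Bigr\|_F .
$$

*Proof.* The operator $\sum_i\phi_i\otimes\psi_i$ has rank at most $m$. Its trace norm is therefore at most $\sqrt m$ times its Frobenius norm. ∎

### 2.3 Eigenspaces and Symmetric Tensors

We recall standard facts on spherical harmonics [21]. Let $\mathbb Y_k\subset L^2(\omega)$ be the harmonics of order $k$, and let $N_k=\dim\mathbb Y_k\le\binom{d+k-1}{k}$. Write $\mu_k\in\mathbb Y_k$ for the component of a measure $\mu$. For $\theta\in S$, we have $\|(\delta_\theta)_k\|_{L^2(\omega)}^2=N_k$.

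For smooth $h$ and $\psi\in\mathbb Y_k$, the Funk–Hecke and Rodrigues formulas give
$$
\int h(\theta^\top w)\psi(w)\,d\omega(w)=\hat h_k\psi(\theta),\qquad
\hat h_k=\frac{\mathbb E\,h^{(k)}(t_{d+2k})}{d(d+2)\cdots(d+2k-2)}.\tag{3}
$$
Also $|\hat h_k|\le\mathbb E|h(t_d)|$. If $h$ is a polynomial, or $\mu$ has a polynomial density, then
$$
\iint h(w^\top w')\,d\mu\,d\mu=\sum_k\hat h_k\|\mu_k\|^2_{L^2(\omega)}.\tag{4}
$$
For $h(s)=s^{2j}$, the left side is $\|T_j(\mu)\|_F^2$.

Let $P_\ell$ be the orthogonal projection onto $\mathcal V_\ell$, and put $\bar\mu=(\mu_0+\mu_2+\dots+\mu_{2\ell})\omega$. By the Funk–Hecke formula, $P_\ell g_\mu=g_{\bar\mu}$. By (2)–(4), the objects $g_{\bar\mu}$, $\bar\mu$ and $T_\ell(\mu)=T_\ell(\bar\mu)$ determine each other linearly. For a symmetric tensor $A$, we write $F_A$ and $\mu_A$ for the corresponding function and measure, and we set $\|F_A\|_*=\|A\|_*$. In particular,
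$$
P_\ell f_v=F_A\quad\text{for}\quad A=\sum_iv_iw_i^{\otimes2\ell},
$$
which also shows that $\|F_A\|\le\|A\|_*$.

We have $F_A\in\mathcal H_{2\ell}$ exactly when $A$ is harmonic. In that case $F_A\propto A(x)/\|x\|^{2\ell-1}$, and (3) and (4) give
$$
\int h(\theta^\top w)\,d\mu_A=\frac{A(\theta)}{(2\ell)!}\,\mathbb E\,h^{(2\ell)}(t_{d+4\ell}),\qquad
\|T_j(\mu_A)\|_F^2=b_j\|A\|_F^2.\tag{5}
$$
Here $b_j=0$ for $j<\ell$, and $b_j=\binom{2j}{2\ell}\mathbb E\,t_{d+4\ell}^{2j-2\ell}$ otherwise. Thus
$$
b_\ell=1,\qquad\frac{b_{j+1}}{b_j}=\frac{(2j+2)(2j+1)}{(2j-2\ell+2)(d+2j+2\ell)}.\tag{6}
$$
These ratios are at most one if $d\ge2\ell^2$. On harmonic tensors, $A\mapsto F_A$ is therefore a multiple of an isometry, with $\|F_A\|\asymp\|A\|_F$.

Finally, define $\Lambda(h)=\sum_{k=0,2,\dots,2\ell}N_k\hat h_k$. By (3),
$$
|\Lambda(h)|\le\sum_{k=0,2,\dots,2\ell}\Bigl(\max_{|s|\le1/4}|h^{(k)}(s)|+2e^{-d/32}\max_{|s|\le1}|h^{(k)}(s)|\Bigr).\tag{7}
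$$

## 3 Main Results

All proofs are given in the appendices. The first theorem bounds from below the residual left by truncating the spectral decomposition of a network. For $\ell=1$, this is the residual discarded in the model of [1].

**Theorem 3.1.** *Let $2\le m\le e^{cd}$ and $f\in\mathcal N_m$. The component $r$ of $f$ orthogonal to $\mathcal H_1\oplus\mathcal V_\ell$ satisfies*
$$
\|r\|\ge c\,\frac{\|P_\ell f\|_*}{\sqrt m\,(\log m)^{3/4}} .
$$

**Theorem 3.2.** *Let $2\le m\le e^{cd}$. Every $F\in\mathcal V_\ell$ satisfies*
$$
E_m(F)\le C\,\|F\|_*\frac{(\log m)^{2\ell-3/2}}{\sqrt m}.
$$

Since $\|F-f\|^2\ge\|F-P_\ell f\|^2+\|r\|^2$ and $E_m(F)\le\|F-G\|+E_m(G)$, these two theorems prove (1).

The statements on optimality use the following estimate for random hidden weights.

**Lemma 3.3.** *Let $k\ge1$, $D=d+\binom{d+2k-1}{2k}$, and let $p$ be an even polynomial of degree at most $2k$. Draw $m_1+m_2$ hidden directions independently from $\omega$, where $m_1,m_2\ge1$. Then*
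$$
\mathbb E\min_v\|g_{p\omega}-f_v\|^2\le\frac{\|p\|^2_{L^2(\omega)}}{m_1}\Bigl(\frac1{4\pi}\sum_{j>k}a_j+\frac D{2m_2}\Bigr).
$$

**Theorem 3.4.**

*(i) If $A$ is harmonic and $2\le m\le e^{c\sqrt d}$, then*
$$
E_m(F_A)\ge c\,\|A\|_\infty\frac{(\log m)^{2\ell-3/2}}{\sqrt m}.
$$

*(ii) Fix $\alpha>0$ and let $m=\lfloor e^{\alpha d}\rfloor$. For all large $d$, the function $g_\omega\propto\|x\|$ satisfies*
$$
E_m(g_\omega)\le C_\alpha\frac{(\log m)^{-3/4}}{\sqrt m}.
$$

**Remark.** For $A(x)=x_1\cdots x_{2\ell}$, the three tensor norms are comparable, so (i) shows that the right side of (1) is attained. For $t\le1$, we have $K(g_\omega,t)\ge t\|g_\omega\|\ge t/\sqrt{2\pi}$, so (ii) shows that the left side is attained.

The three norms are also comparable for the basis functions $F=F_{\alpha\beta}$ and $F=F_\gamma$ of [1], whose matrices are listed in Appendix E. Hence
$$
E_m(F)\asymp\|F\|\sqrt{\frac{\log m}{m}}\qquad(2\le m\le e^{c\sqrt d}).\tag{8}
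$$

In (8), the hidden layer depends on the target. In [1], one layer serves all $N=(d-1)(d+2)/2$ basis functions of the third eigenspace. To treat that situation, define
$$
\operatorname{err}(W)=\frac1N\sum_{F\in\{F_\gamma,F_{\alpha\beta}\}}\min_v\|F-f_v\|^2 .
$$

**Theorem 3.5.** *For every $d>2$, every $m$, and every $W\in\mathbb R^{d\times m}$,*
$$
\operatorname{err}(W)\ge\frac{\kappa\,(d-1)}{4\pi\,(m+\kappa N)}\Bigl(1-\sqrt{\frac{6m}{dN}}\Bigr)_+^2 .
$$
*If $d\to\infty$, $m/d^2\to\infty$ and $m/d^3\to0$, then $\inf_W\operatorname{err}(W)$ and the mean of $\operatorname{err}(W)$ for Gaussian $W$ both equal*
$$
(1+o(1))\,\frac{\pi-3}{2\pi}\cdot\frac d{2m}.
$$
*The eigenvectors $v^{(\gamma)}$ and $v^{(\alpha,\beta)}$ of [1] have mean squared error $(1+o(1))\,d/2m$.*

The factor $(\pi-3)/2\pi=0.0225\ldots$ is the limiting share of the Fisher trace outside the first three eigenspaces. Refitting the output layer reduces the error by this factor. In this range of widths, redesigning the hidden layer gains nothing more to leading order.

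## 4 Examples

For a single eigenspace, the bounds take an explicit form.

**Corollary 4.1.** *Let $A\ne0$ be harmonic and $2\le m\le e^{cd}$. Then*
$$
c\min\Bigl\{1,\ \frac{\|A\|_F}{\|A\|_\infty}\frac{(\log m)^{-3/4}}{\sqrt m}\Bigr\}\le\frac{E_m(F_A)}{\|F_A\|}\le C\,\frac{\|A\|_*}{\|A\|_F}\frac{(\log m)^{2\ell-3/2}}{\sqrt m}.
$$
*If $A$ is a standard Gaussian vector in the space of harmonic tensors, both norm ratios are $\asymp d^{\ell-1/2}$ with probability tending to one as $d\to\infty$.*

The necessary width can exceed the tensor rank of the target, even at constant accuracy. Let $d=4n^3$, split $x$ into four arrays $X^1,\dots,X^4$, and take the tetrahedron tensor [22]
$$
A(x)=\sum_{a,b,c,i,j,k=1}^nX^1_{abc}X^2_{aij}X^3_{bik}X^4_{cjk}.
$$
It is multilinear, hence harmonic. We have $\|A\|_F^2=n^6/24$ and $\|A\|_*\le Cn^6$, and the Cauchy–Schwarz inequality gives $\|A\|_\infty\le1$. The required width is thus $n^6/\varepsilon^2$ up to logarithms. However, for fixed $c,j,k$, the sum over $a,b,i$ is the trace of a product of three matrices. By Strassen's algorithm [23], $A$ is a linear combination of only $O(n^{5.81})$ fourth powers.

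Table 1 collects the resulting widths.

**Table 1.** Width for relative error $\varepsilon$ as $d\to\infty$. The second row assumes $d^{-1/2}\ll\varepsilon\ll1$. The last four rows hold for $e^{-c\sqrt d}\le\varepsilon\le c$.

| Target | Weights | Width |
|---|---|---|
| Basis of $\mathcal H_2$ | those of [1] | $\sim\pi d^2/\varepsilon^2$ |
| Basis of $\mathcal H_2$ | best shared hidden layer | $\sim(\pi-3)d^2/2\varepsilon^2$ |
| One $F_{\alpha\beta}$ or $F_\gamma$ | best | $\asymp\varepsilon^{-2}\log(1/\varepsilon)$ |
| Monomial $x_1\cdots x_{2\ell}$ | best | $\asymp\varepsilon^{-2}\log^{4\ell-3}(1/\varepsilon)$ |
| Typical element of $\mathcal H_{2\ell}$ | best | $d^{2\ell-1}/\varepsilon^2$ up to logarithms |
| Tetrahedron tensor | best | $d^2/\varepsilon^2$ up to logarithms |

## 5 Conclusion and Discussion

A network of width $m$ cannot produce a low-order function without also producing a high-order residual. Up to logarithms, the smallest possible size of that residual is the nuclear norm of the function divided by $\sqrt m$. Large weights, clustered units and low-rank tensor identities therefore improve on sampling from an optimal nuclear decomposition by logarithmic factors at most.

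For the third eigenspace, this separates two situations. A hidden layer adapted to one basis function removes the factor $d^2$ from the width, at the cost of one logarithm. A layer shared by the whole eigenspace improves only the constant, in the range covered by Theorem 3.5.

## 6 Limitations

First, the lower bounds concern bias-free networks and Gaussian inputs, as in [1]. By homogeneity, they extend after rescaling to rotationally invariant inputs with finite second moment. They make no claim about networks with biases.

Second, the order $\ell$ is fixed. Both exponents in (1) are optimal over all targets and all admissible widths, but we do not determine the logarithmic factor for each individual target. Theorem 3.5 identifies the leading constant only for $d^2\ll m\ll d^3$.

Third, the results concern approximation. They do not show that gradient descent finds the networks of Theorem 3.2.

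# Appendix

## A Proof of Theorem 3.1

Let $\mu=\sum_{i=1}^mv_i\delta_{w_i}$ be the measure of the network. Put $z_i=w_iw_i^\top$, regarded as a unit vector in the Euclidean space $\mathbb R^{d\times d}$. Then $\|z_i-z_j\|^2=2(1-(w_i^\top w_j)^2)$. Define a seminorm on measures by
$$
M_\beta(\nu)^2=\iint e^{-\beta(1-(w^\top w')^2)}\,d\nu\,d\nu=\sum_{j\ge0}\frac{e^{-\beta}\beta^j}{j!}\|T_j(\nu)\|_F^2.\tag{9}
$$

We use first-order jets in the sense of Whitney [24]. A *jet* is a list of affine functions $q_1,\dots,q_m$ on $\mathbb R^{d\times d}$. Its *norm* is the least $\Gamma$ such that, for all $i,j$,
$$
|q_i(z_i)|\le\Gamma,\qquad\|\nabla q_i\|\le\Gamma,
$$
$$
\|\nabla q_i-\nabla q_j\|\le\Gamma\|z_i-z_j\|,\qquad|q_j(z_j)-q_i(z_j)|\le\Gamma\|z_i-z_j\|^2 .
$$
The jet of a smooth function consists of its first-order Taylor polynomials at the points $z_i$.

An *observation of $z$ with precision $\beta$* is $z+\xi/\sqrt{2\beta}$, with $\xi$ standard Gaussian in $\mathbb R^{d\times d}$. We write $\mathbb E_z$ and $\mathbb P_z$ for expectation and probability under the parameter $z$.

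**Lemma A.1.** *Let $R$ be a measurable function, of at most linear growth, of finitely many independent observations with total precision $\beta\ge1$.*

*(a) For every $\beta'\ge\beta$, we have $\bigl|\sum_iv_i\mathbb E_{z_i}R\bigr|\le\sqrt m\,M_{\beta'}(\mu)\sup|R|$.*

*(b) If $\mathbb E_{z_i}R^2\le\eta^2$ for all $i$, then the jet of $\rho(z)=\mathbb E_zR$ has norm at most $6\beta\eta$.*

*Proof.* The likelihood ratio of $z_j$ to $z_i$ is
$$
\mathcal L_b=e^{\langle b,\xi\rangle-\|b\|^2/2},\qquad b=\sqrt{2\beta}\,(z_j-z_i),
$$
where the statistic $\xi$ is standard Gaussian under $z_i$.

(a) By adding an unused observation, we may assume $\beta'=\beta$. Let $p_i$ be the density of the observations under $z_i$. Then
$$
\langle\sqrt{p_i},\sqrt{p_j}\rangle^2=e^{-\|b\|^2/4}=e^{-\beta(1-(w_i^\top w_j)^2)}.
$$
Apply Lemma 2.1 with $\phi_i=v_i\sqrt{p_i}$, $\psi_i=\sqrt{p_i}$, and $Q$ the multiplication by $R$.

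(b) We have $|\rho(z_i)|\le\eta$. Since $\nabla\rho(z_i)=\sqrt{2\beta}\,\mathbb E_{z_i}[R\xi]$, we also have $\|\nabla\rho(z_i)\|\le\sqrt{2\beta}\,\eta$. It remains to show that
$$
\|\nabla\rho(z_j)-\nabla\rho(z_i)\|\le3\sqrt{2\beta}\,\eta\|b\|,
$$
$$
|\rho(z_j)-\rho(z_i)-\langle\nabla\rho(z_i),z_j-z_i\rangle|\le3\eta\|b\|^2 .
$$
For $\|b\|>1$, both follow from the preceding bounds. For $\|b\|\le1$ and any unit vector $u$, Gaussian integration gives
$$
\mathbb E\langle u,\nabla_b\mathcal L_b-\xi\rangle^2=(1+\langle u,b\rangle^2)e^{\|b\|^2}-1\le5\|b\|^2,
$$
$$
\mathbb E(\mathcal L_b-1-\langle b,\xi\rangle)^2=e^{\|b\|^2}-1-\|b\|^2\le\|b\|^4 .
$$
Both claims now follow from the Cauchy–Schwarz inequality under $z_i$. ∎

**Lemma A.2.** *There is an absolute constant $C_0$ with the following property. Let $m\ge2$, $\beta_0\ge C_0\log m$, and $\beta_s=5^s\beta_0$. Then every jet of norm at most one satisfies*
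$$
\Bigl|\sum_iv_iq_i(z_i)\Bigr|\le16\sqrt m\sum_{s\ge0}4^{-s}\inf_{\beta\ge3\beta_s}M_\beta(\mu).
$$

*Proof.* Let $\Theta$ be the supremum of the left side over all jets of norm at most one. It is finite, since it is at most $\sum_i|v_i|$. Fix such a jet.

For $s\ge0$, take observations $Y_s,Y_s'$ with precision $\beta_s$, all independent. Let $\iota_s$ be the smallest index $j$ minimizing $\|Y_s-z_j\|$. Define
$$
U_0=q_{\iota_0}(Y_0'),\qquad U_s=(q_{\iota_s}-q_{\iota_{s-1}})(Y_s')\quad(s\ge1).
$$
The variable $U_s$ uses observations of total precision at most $3\beta_s$.

Put $\gamma_s=4^{-s}\beta_s$. Under $z_i$, the point $z_j$ is at least as close to $Y_s$ as $z_i$ with probability at most $e^{-\beta_s\|z_i-z_j\|^2/4}$. Hence
$$
\mathbb P_{z_i}\bigl(\|z_{\iota_s}-z_i\|>2^{-s}\bigr)\le me^{-\gamma_s/4}.\tag{10}
$$
Since the $q_j$ are affine, $\sum_{s\le s'}\mathbb E_{z_i}U_s=\mathbb E_{z_i}q_{\iota_{s'}}(z_i)$. By (10) and the jet inequalities, letting $s'\to\infty$ gives
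$$
q_i(z_i)=\sum_{s\ge0}\mathbb E_{z_i}U_s.\tag{11}
$$

Under $z_i$ and given the indices, $U_s$ is Gaussian. Its mean is at most $6$ in absolute value and its standard deviation is at most $2$, so $(\mathbb E_{z_i}U_s^4)^{1/4}\le9$.

Suppose that the event in (10) occurs at neither level $s$ nor level $s-1$. The jet inequalities then bound the absolute conditional mean by $5\cdot4^{-s}$ and the standard deviation by $3\cdot4^{-s}/\sqrt{2\gamma_s}$. For $s=0$, these bounds hold without any condition. Since $\gamma_{s-1}/4=\gamma_s/5$, we obtain
$$
\mathbb P_{z_i}\bigl(|U_s|>8\cdot4^{-s}\bigr)\le4me^{-\gamma_s/5}.
$$
Let $R_s=U_s\mathbf 1\{|U_s|>8\cdot4^{-s}\}$. By Hölder's inequality,
$$
(\mathbb E_{z_i}R_s^2)^{1/2}\le\eta_s:=9(4m)^{1/4}e^{-\gamma_s/20}.
$$
By Lemma A.1(b), the jet of $z\mapsto\mathbb E_zR_s$ has norm at most $18\beta_s\eta_s$. Since $\gamma_s\ge(1+s/4)\beta_0$, for an absolute constant $C'$ and large $C_0$ we have
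$$
\sum_s18\beta_s\eta_s\le C'm^{1/4}e^{-\beta_0/40}\sum_s\bigl(4e^{-\beta_0/160}\bigr)^s\le\frac12 .
$$

Insert $U_s=(U_s-R_s)+R_s$ into (11). Apply Lemma A.1(a) to the first part and the definition of $\Theta$ to the second. This yields
$$
\Bigl|\sum_iv_iq_i(z_i)\Bigr|\le8\sqrt m\sum_s4^{-s}\inf_{\beta\ge3\beta_s}M_\beta(\mu)+\frac\Theta2 .
$$
Taking the supremum over jets completes the proof. ∎

We now prove the theorem. Let $A=T_\ell(\mu)$, so that $P_\ell f=F_A$ and $r=g_{\mu-\bar\mu}$. By duality, there is a symmetric tensor $B$ with $\|B\|_\infty\le1$ and $\|A\|_*=\sum_iv_iB(w_i)$.

The tangential gradient $u(w)=\nabla B(w)-2\ell B(w)w$ is odd and orthogonal to $w$. It is bounded by $C$ and is $C$-Lipschitz on $S$. Define
$$
q_i(z)=B(w_i)+\langle u(w_i)w_i^\top,z-z_i\rangle .
$$
This function is unchanged when $w_i$ is replaced by $-w_i$. To check the jet inequalities for a pair $i,j$, we may thus assume $t=w_i^\top w_j\ge0$, and then
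$$
\|w_i-w_j\|^2=2(1-t)\le\|z_i-z_j\|^2 .
$$
The first three inequalities follow at once, with $\Gamma=C$. For the last one, note that $q_i(z_j)=B(w_i)+t\,u(w_i)^\top w_j$, while Taylor's formula gives $B(w_j)=B(w_i)+u(w_i)^\top w_j+O(1-t)$. So the jet has norm at most $C$, and Lemma A.2 gives
$$
\|A\|_*\le C\sqrt m\sum_s4^{-s}\inf_{\beta\ge3\beta_s}\bigl(M_\beta(\mu-\bar\mu)+M_\beta(\bar\mu)\bigr).\tag{12}
$$

To estimate the first term, let $y\ge1$ and $j\ge2$. Then
$$
\frac1y\int_y^{2y}\frac{e^{-\beta}\beta^j}{j!}\,d\beta\le\frac{(2y)^{5/2}}{y\,j!}\int_0^\infty e^{-\beta}\beta^{j-5/2}\,d\beta\le Cy^{3/2}a_j .
$$
The final bound is trivially true for $j=0,1$. By (2) and (9), some $\beta\in[3\beta_s,6\beta_s]$ therefore satisfies
$$
M_\beta(\mu-\bar\mu)\le C\beta_s^{3/4}\|r\|.\tag{13}
$$

For the second term, an optimal nuclear decomposition of $A$ gives $\bar\mu=\sum_iu_i\bar\delta_{\theta_i}$ with $\sum_i|u_i|=\|A\|_*$. By (4), $M_\beta(\bar\delta_\theta)^2=\Lambda(h)$, where $h(s)=e^{-\beta(1-s^2)}$. For $1\le\beta\le d$, (7) gives
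$$
\Lambda(h)\le C\beta^{2\ell}\bigl(e^{-15\beta/16}+e^{-d/32}\bigr).
$$
For $\beta>d$, we have $\Lambda(h)\le Cd^{2\ell}\,\mathbb Eh(t_d)\le Cd^{2\ell}e^{-d/32}$. In both cases,
$$
M_\beta(\bar\mu)\le C\bigl(e^{-\beta/4}+e^{-d/128}\bigr)\|A\|_*.\tag{14}
$$

Since $5^{3/4}<4$, substituting (13) and (14) into (12) yields
$$
\|A\|_*\le C\sqrt m\,\beta_0^{3/4}\|r\|+C\sqrt m\bigl(e^{-\beta_0/4}+e^{-d/128}\bigr)\|A\|_* .
$$
Take $\beta_0$ to be a large constant multiple of $\log m$. If $2\le m\le e^{cd}$ with $c$ small, the last term is at most $\|A\|_*/2$. This proves Theorem 3.1. ∎

## B Proof of Theorem 3.2

For $m<6$, the zero network suffices. Otherwise, put
$$
n=\ell+\lceil\log_2m\rceil,\qquad\tau=\frac1{4n},\qquad I=[-\tfrac12,\tfrac12],\qquad I'=[-\tfrac12+\tau,\tfrac12-\tau].
$$
Let $\Delta h(s)=h(s+\tau)-2h(s)+h(s-\tau)$.

**Representation of $\Lambda$.** Let $h$ be a polynomial of degree at most $2n$. On polynomials, $\Delta=4\sinh^2(\tau\partial/2)$. Inverting this relation gives Stirling's central difference formula: for even $k\ge2$,
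$$
\tau^kh^{(k)}=\sum_{j=k/2}^n\alpha_j\Delta^jh,\qquad\sum_j\alpha_jy^j=\bigl(2\operatorname{arsinh}(\sqrt y/2)\bigr)^k .
$$
Replacing $\operatorname{arsinh}$ by $\arcsin$ replaces the coefficients by their absolute values. Thus $\sum_j|\alpha_j|4^j=\pi^k$. For $|s|\le1/4$ and $1\le j\le n$, we have $|\Delta^jh(s)|\le4^{j-1}\max_{I'}|\Delta h|$. Hence
$$
\max_{|s|\le1/4}|h^{(k)}(s)|\le(4\pi n)^k\max_{I'}|\Delta h| .
$$

Markov's inequality and the Chebyshev growth bound [25] give
$$
\max_{|s|\le1}|h^{(k)}(s)|\le(2n)^{2k}4^{2n}\max_I|h| .
$$
For $m\le e^{cd}$ with $c$ small, this factor is absorbed by $e^{-d/32}$ in (7). Therefore
$$
|\Lambda(h)|\le C\max_I|h|+Cn^{2\ell}\max_{I'}|\Delta h| .
$$
By the Hahn–Banach and Riesz theorems, there are signed measures $\xi_0$ on $I$ and $\xi_1$ on $I'$, with total variations at most $C$ and $Cn^{2\ell}$, such that
$$
\Lambda(h)=\int h\,d\xi_0+\int\Delta h\,d\xi_1\qquad(\deg h\le2n).\tag{15}
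$$

**Tensors of rank one.** Fix $\theta\in S$. Let $w(s)=s\theta+\sqrt{1-s^2}\,u$, where $u$ is a uniform unit vector orthogonal to $\theta$. Let $\omega_s$ be the law of $w(s)$, and put
$$
\zeta=\int\omega_s\,d\xi_0(s)+\int\Delta\omega_s\,d\xi_1(s).
$$
Let $L_k$ be the Gegenbauer polynomial of order $k$ for $S$, normalized by $L_k(1)=1$. Then $(\omega_s)_k=L_k(s)(\delta_\theta)_k$. Consequently $\zeta_k=\chi_k(\delta_\theta)_k$, where $\chi_k$ is the right side of (15) evaluated at $h=L_k$.

For even $k\le2n$, we have $\chi_k=\Lambda(L_k)$. This is one if $k\le2\ell$ and zero otherwise. For $k>2n$, Laplace's formula $L_k(s)=\mathbb E(s+\mathrm i\sqrt{1-s^2}\,t_{d-1})^k$ [21] gives
$$
\max_I|L_k|\le2^{-k/2}+\mathbb P(|t_{d-1}|>1/2)\le C2^{-n}.
$$
So $|\chi_k|\le Cn^{2\ell}2^{-n}$ for these $k$. By orthogonality of the eigenspaces,
$$
\|g_\zeta-F_{\theta^{\otimes2\ell}}\|\le Cn^{2\ell}2^{-n}\le C/\sqrt m.\tag{16}
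$$

**Sampling.** Let $\phi_s(x)=\frac12|w(s)^\top x|$, which belongs to $\mathcal N_2$. For $s\in I'$, we have
$$
w(s\pm\tau)=w(s)\pm\tau w'(s)+O(\tau^2),\qquad w'(s)\perp w(s),\qquad\|w'(s)\|\le2 .
$$
For fixed $u$, the variables $X=w(s)^\top x$ and $Y=\tau w'(s)^\top x$ are independent Gaussians, and $X$ is standard. Moreover,
$$
|X+Y|+|X-Y|-2|X|=2(|Y|-|X|)_+,\qquad\mathbb E(|Y|-|X|)_+^2\le\mathbb E|Y|^3 .
$$
It follows that $\|\Delta\phi_s\|\le C\tau^{3/2}$.

Choose one of the two terms of $\zeta$ at random, sample $u$, and sample $s$ from the normalized variation of $\xi_0$ or $\xi_1$. After reweighting, this expresses $g_\zeta$ as the mean of a random element of $\mathcal N_6$ whose norm is at most $Cn^{2\ell-3/2}$.

For a general $F_A$, take an optimal decomposition $A=\sum_iu_i\theta_i^{\otimes2\ell}$, and first choose $i$ with probability $|u_i|/\|A\|_*$. We obtain a random element of $\mathcal N_6$ with norm at most $Cn^{2\ell-3/2}\|A\|_*$. By (16), its mean is within $C\|A\|_*/\sqrt m$ of $F_A$. As in Maurey's argument [4], the average of $\lfloor m/6\rfloor$ independent copies has variance at most $Cn^{4\ell-3}\|A\|_*^2/m$. This proves Theorem 3.2. ∎

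## C Proof of Lemma 3.3

We use a second sample to correct the low-order error of the first. Let
$$
\mathcal P=\mathbb Y_1\oplus\mathbb Y_0\oplus\mathbb Y_2\oplus\dots\oplus\mathbb Y_{2k}.
$$
This space has dimension $D$, and its reproducing kernel $Z_w$ satisfies $\|Z_w\|^2_{L^2(\omega)}=D$. Let $P$ be the projection onto $\mathcal H_1\oplus\mathcal V_k$. Write $\sigma_w(x)=\sigma(w^\top x)$ and $\Phi(q)=\int\sigma_w\,q(w)\,d\omega(w)$. Then $P\sigma_w=\Phi(Z_w)$ and $\Phi(p)=g_{p\omega}$.

By (4), removing the components in $\mathcal P$ from $\delta_w$ makes $T_j$ vanish for $j\le k$, and does not increase $\|T_j\|_F$ for $j>k$. Hence (2) gives
$$
\|(1-P)\sigma_w\|^2\le\frac1{4\pi}\sum_{j>k}a_j .
$$

Define
$$
f_1=\frac1{m_1}\sum_{i\le m_1}p(w_i)\sigma_{w_i},\qquad
\tilde p=\frac1{m_1}\sum_{i\le m_1}p(w_i)Z_{w_i},\qquad
f_2=\frac1{m_2}\sum_{i>m_1}(p-\tilde p)(w_i)\,\sigma_{w_i}.
$$
Both $(1-P)f_1$ and $\tilde p-p$ are averages of independent centered terms. Thus
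$$
\mathbb E\|(1-P)f_1\|^2\le\frac{\|p\|^2_{L^2(\omega)}}{4\pi m_1}\sum_{j>k}a_j,\qquad
\mathbb E\|\tilde p-p\|_{L^2(\omega)}^2\le\frac{D\|p\|^2_{L^2(\omega)}}{m_1}.
$$
Given the first sample, $f_2$ has mean $\Phi(p)-Pf_1$. Since $\|\sigma_w\|^2=1/2$, its conditional variance is at most $\|p-\tilde p\|^2_{L^2(\omega)}/2m_2$. Therefore
$$
\mathbb E\|f_1+f_2-\Phi(p)\|^2\le\mathbb E\|(1-P)f_1\|^2+\frac{\mathbb E\|p-\tilde p\|^2_{L^2(\omega)}}{2m_2},
$$
which proves the lemma. ∎

## D Proof of Theorem 3.4

**Part (i).** By scaling and a change of sign, assume $A(\theta)=\|A\|_\infty=1$ for some $\theta\in S$. Let $f\in\mathcal N_m$ have measure $\mu$, and put $\delta=\|f-F_A\|\ge\|g_{\mu-\mu_A}\|$. Set
$$
n=n_0+\lfloor\tfrac14\log m\rfloor,\qquad k=4n^2,
$$
where $n_0$ is a large constant depending on $\ell$. Once $n_0$ is fixed, a small $c$ in the hypothesis $2\le m\le e^{c\sqrt d}$ makes $k/d$ as small as we wish.

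Let $h(s)=\sum_jh_js^{2j}$ be the Chebyshev polynomial of degree $2n$. We compare the integrals of $h(\theta^\top w)$ against $\mu_A$, $\mu-\mu_A$ and $\mu$. Its coefficients satisfy
$$
(2j)!\,|h_j|=\prod_{i=0}^{j-1}(4n^2-4i^2)\le(2n)^{2j}.
$$

*The target.* For large $n_0$, we have $|h^{(2\ell)}(0)|\ge\frac34(2n)^{2\ell}$. Also,
$$
|h^{(2\ell)}(s)-h^{(2\ell)}(0)|\le(2n)^{2\ell}(\cosh2ns-1),\qquad\mathbb E\cosh(2nt_{d+4\ell})\le e^{2n^2/d}\le\tfrac54 .
$$
Hence (5) gives
$$
\Bigl|\int h(\theta^\top w)\,d\mu_A\Bigr|\ge\frac{(2n)^{2\ell}}{2(2\ell)!}.\tag{17}
$$

*The error.* By (2),
$$
\Bigl|\int h(\theta^\top w)\,d(\mu-\mu_A)\Bigr|\le\sum_{j\le n}|h_j|\sqrt{4\pi/a_j}\;\delta\le Cn^{5/4}e^{2n}\delta\le Cn^{5/4}\sqrt m\,\delta.\tag{18}
$$

*The network.* Let $\mathcal B_jH(y)=\mathbb EH(Y)$ be the Bernstein operator, where $jY$ is binomial with parameters $j,y$. It maps the polynomials of degree at most $n$ into themselves.

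For $0<y<1$ and $t$ between $y$ and $Y$, concavity gives $|Y-t|/(t(1-t))\le|Y-y|/(y(1-y))$. Taylor's formula with integral remainder then gives, with maxima over $[0,1]$,
$$
\max|\mathcal B_jH-H|\le\frac1j\max|y(1-y)H''(y)|\le\frac{2n^2}j\max|H|\qquad(\deg H\le n).
$$
For the last step, put $y=\sin^2(\varphi/2)$, so that $\partial_\varphi^2H=y(1-y)H''+\frac12H'\cos\varphi$. Then use the Bernstein and Markov inequalities $|\partial_\varphi^2H|\le n^2\max|H|$ and $|H'|\le2n^2\max|H|$ [25].

For $j\ge k$, the operator $\mathcal B_j$ therefore has an inverse of norm at most $2$ on these polynomials. So there is a polynomial $H$ with $|H|\le2$ on $[0,1]$ and $\mathcal B_jH(s^2)=h(s)$.

On $(\mathbb R^d)^{\otimes j}$, let $\Pi$ be the average of the $j$ commuting projections that act as $\theta\theta^\top$ on one factor. Then $Q=H(\Pi)$ has norm at most $2$, and $\langle w^{\otimes j},Qw^{\otimes j}\rangle=h(\theta^\top w)$ for $w\in S$. Lemma 2.1 yields
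$$
\Bigl|\int h(\theta^\top w)\,d\mu\Bigr|\le2\sqrt m\,\|T_j(\mu)\|_F\qquad(j\ge k).\tag{19}
$$

By (2), some $j\in[k,2k]$ satisfies $\|T_j(\mu-\mu_A)\|_F\le Ck^{3/4}\delta$. To bound $T_j(\mu_A)$, note that (3) bounds the density of $\mu_A$ by $(d+4\ell)^{2\ell}$. Thus
$$
\|A\|_F^2=\int A(w)\,d\mu_A\le(d+4\ell)^{2\ell}.
$$
For $\ell\le i<2k$, (6) gives
$$
\frac{b_{i+1}}{b_i}\le\frac{(\ell+1)(2i+1)}{d+4\ell}\le\frac14 .
$$
The first $2\ell$ ratios cancel the factor $(d+4\ell)^{2\ell}$. Hence $\|T_j(\mu_A)\|_F\le C_12^{-k}$, where $C_1$ does not depend on $n_0$.

Combining these estimates with (17)–(19) and $\sqrt m\le e^{2n}$, we obtain
$$
\frac{(2n)^{2\ell}}{2(2\ell)!}\le C\sqrt m\,n^{3/2}\delta+2C_1e^{2n}2^{-4n^2}.
$$
For large $n_0$, the last term is at most half of the left side. This proves (i).

**Part (ii).** Take $k=\lfloor\alpha'd\rfloor$, with $\alpha'>0$ so small that $d+\binom{d+2k-1}{2k}\le\sqrt m$ for large $d$. Apply Lemma 3.3 with $p=1$ and $m_1=m_2=\lfloor m/2\rfloor$. It gives
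$$
E_m(g_\omega)^2\le\frac Cm\bigl(k^{-3/2}+m^{-1/2}\bigr).
$$
Since $k$ is proportional to $\log m$ up to rounding, this proves (ii). ∎

## E Proof of Theorem 3.5

Let $e_1,\dots,e_d$ be the standard basis. The matrices
$$
\frac{e_\alpha e_\beta^\top+e_\beta e_\alpha^\top}{\sqrt2}\quad(\alpha<\beta),\qquad
e_\gamma e_\gamma^\top-\frac{e_de_d^\top}{\sqrt d+1}-\frac{I_d}{d+\sqrt d}\quad(\gamma<d)
$$
form an orthonormal basis $A_1,\dots,A_N$ of the traceless symmetric matrices. Put
$$
p_a(w)=d\sqrt{\frac{d+2}2}\;w^\top A_aw,\qquad\text{so that}\qquad\|p_a\|_{L^2(\omega)}^2=d .
$$

**The networks of [1].** The eigenvector of [1] associated with $A_a$ gives the network
$$
\frac1m\sum_{i=1}^m\frac{\|Z_i\|}d\,p_a\Bigl(\frac{Z_i}{\|Z_i\|}\Bigr)\,\sigma(Z_i^\top x),\qquad Z_i\sim N(0,I_d)\ \text{independent}.
$$
Its mean is the basis function $F=g_{p_a\omega}=\sqrt{2/(d+2)}\,F_{A_a}$. Since $\mathbb E\|Z_i\|^4=d(d+2)$, each summand has mean squared norm $(d+2)/2$. The mean squared error is therefore
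$$
\frac1m\Bigl(\frac{d+2}2-\|F\|^2\Bigr)=(1+o(1))\frac d{2m}.
$$

**Lower bound.** Fix $W$ and normalize its columns. Zero columns may be replaced by arbitrary unit vectors, which cannot increase the error. Let $f^a$ be the best approximation of $F_{A_a}$ with this hidden layer, and let $\mu^a=\sum_iv_{ia}\delta_{w_i}$ be its measure. Put
$$
\mathcal E=4\pi\sum_a\|F_{A_a}-f^a\|^2,\qquad
\epsilon_j^2=\sum_a\|T_j(\mu^a-\mu_{A_a})\|_F^2,\qquad
\epsilon=\inf_{j\ge2}\epsilon_j .
$$
By (2), $\mathcal E\ge\epsilon_1^2+\kappa\epsilon^2$. Since $T_1(\mu_{A_a})=A_a$,
$$
\Sigma:=\sum_a\langle A_a,T_1(\mu^a)\rangle\ge N-\sqrt N\,\epsilon_1 .
$$

The operator $Q:\mathbb R^{d\times d}\to\mathbb R^N$ given by $QZ=(\langle A_a,Z\rangle)_a$ has norm one. With $\mathbf v_i=(v_{ia})_a\in\mathbb R^N$, for every $j\ge2$ we can write
$$
\Sigma=\sum_{i=1}^m\bigl\langle\mathbf v_i\otimes w_i^{\otimes(j-1)},\ (Q\otimes I)\,w_i^{\otimes(j+1)}\bigr\rangle .
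$$
By (6) with $\ell=1$, we have $b_j\le b_2\le6/d$. Lemma 2.1 and (5) then give
$$
\Sigma\le\sqrt m\Bigl(\sum_a\|T_j(\mu^a)\|_F^2\Bigr)^{1/2}\le\sqrt m\Bigl(\epsilon_j+\sqrt{6N/d}\Bigr).
$$
Taking the infimum over $j$ and applying the Cauchy–Schwarz inequality, we obtain
$$
N-\sqrt{6mN/d}\le\sqrt N\,\epsilon_1+\sqrt m\,\epsilon\le\sqrt{(N+m/\kappa)\,\mathcal E}.
$$
Since $\operatorname{err}(W)=\mathcal E/(2\pi(d+2)N)$ and $N/(d+2)=(d-1)/2$, the stated lower bound follows.

**Upper bound.** For Gaussian $W$, the directions are independent and uniform. Apply Lemma 3.3 with $k=1$, $p=p_a$, $D=d(d+3)/2$, $m_2=\lceil\sqrt{mD}\rceil$ and $m_1=m-m_2$. If $m/d^2\to\infty$, it gives
$$
\mathbb E\operatorname{err}(W)\le(1+o(1))\frac{\kappa d}{4\pi m}.
$$
This matches the lower bound when also $m/d^3\to0$. ∎

## F Proof of Corollary 4.1

The upper bound is Theorem 3.2, together with $\|F_A\|\asymp\|A\|_F$.

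For the lower bound, suppose that $f\in\mathcal N_m$ satisfies $\|f-F_A\|\le\|F_A\|/2$. Write $P_\ell f=F_B$, and let $F_{B'}$ be its component in $\mathcal H_{2\ell}$. The correspondence between harmonic tensors and functions is a multiple of an isometry, so $\|A-B'\|_F\le\|A\|_F/2$. Therefore
$$
\|A\|_\infty\|B\|_*\ge\langle A,B\rangle=\langle A,B'\rangle\ge\tfrac12\|A\|_F^2 .
$$
Since $\|f-F_A\|\ge\|r\|$, Theorem 3.1 gives the claim.

Now let $A$ be Gaussian. With probability tending to one, $\|A\|_F^2\ge N_{2\ell}/2\ge cd^{2\ell}$. Each $A(w)$ is a centered Gaussian with variance at most one, and $w\mapsto A(w)$ is $C\|A\|_\infty$-Lipschitz. Thus $\|A\|_\infty$ is at most twice the maximum over a net of $C^d$ points. A union bound gives $\|A\|_\infty\le C\sqrt d$ with probability tending to one.

Finally, every $A$ is the sum of its $d^{2\ell-1}$ fibers $e_{i_1}\otimes\dots\otimes e_{i_{2\ell-1}}\otimes u_{i_1\dots i_{2\ell-1}}$. Their norms sum to at most $d^{\ell-1/2}\|A\|_F$. Symmetrizing and polarizing each term shows that $\|A\|_*\le Cd^{\ell-1/2}\|A\|_F$. Together with duality, we conclude that, with probability tending to one,
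$$
cd^{\ell-1/2}\le\frac{\|A\|_F}{\|A\|_\infty}\le\frac{\|A\|_*}{\|A\|_F}\le Cd^{\ell-1/2}.
$$
∎
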